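\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\score}{\mathsf{sc}}

\title{Short Proofs of Distortion Bounds for\\ Submodular Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan and Tang (2024) study participatory budgeting with $m$ individually affordable projects and normalized monotone submodular utilities of curvature at most $c<1$. They state that randomized rules achieve distortion $O(\sqrt m\log m/(1-c))$ with two kinds of ranked ballots, and $O(\log m/(1-c))$ with threshold approval votes. We give short elementary proofs of these bounds, with the same constants and under the same convention that $m$ is a power of two. Each proof sums one inequality over the projects of an optimal solution.

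For ranked ballots the rule is unchanged, and one argument covers both kinds. For threshold approval votes the rule has to be corrected, because the theorem is false as printed: if the threshold is never below $1/m$, every rule has distortion at least $\sqrt m/4$ when $m$ is a power of four. Letting the random threshold go down to $1/m^2$ gives exactly the guarantee that was claimed.
\end{abstract}

\section{Introduction}

In participatory budgeting, residents vote on which public projects to fund from a limited budget. A procedure for doing so has an \emph{input format}, which determines what the voters are asked, and an \emph{aggregation rule}, which turns their answers into an affordable set of projects. Ballots reveal only part of the voters' utilities, so some welfare is lost. The worst-case ratio between the optimal welfare and the welfare obtained is called the \emph{distortion} \citep{PR06}.

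\citet{BNPS21} compared several input formats by their distortion when utilities are additive. \citet{YT24} moved to submodular utilities, under which projects may be substitutes, and stated upper bounds for three formats. Their headline result concerns threshold approval votes, where it would improve the additive bound from $O(\log^2 m)$ to $O(\log m)$. This note gives simpler proofs for all three formats and corrects the rule behind the headline result.

\subsection{Our Model and Contributions}

We work in the model of \citet{YT24}, and we refer to their results by the numbering of the arXiv version. There are $m\ge2$ alternatives, each affordable on its own, and $m$ is a power of two. Utilities are monotone and submodular, give value $1$ to the set of all alternatives, and have curvature at most $c<1$. Both the question put to the voters and the aggregation rule are randomized.

For \emph{threshold approval votes} we prove distortion at most
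\[
\frac{4\log m}{(1-\epsilon)(1-c)},
\]
where $\epsilon$ is the error allowed in solving a knapsack problem (Theorem~\ref{thm:threshold}). This is the bound in their Theorem~3. Their proof sorts utilities into intervals, counts the voters in each interval, and compares the knapsack problem solved by the rule with an auxiliary one defined by those counts. We need none of these steps. A utility is, up to a small additive error, at most the sum of the dyadic thresholds that it clears, and summing this fact proves the theorem.

Our rule differs from theirs in one respect: the smallest threshold is $1/m^2$ instead of $1/m$. Some such change is unavoidable. Proposition~\ref{prop:lower} shows that their Theorem~3 fails for their thresholds, whatever aggregation rule is used.

For \emph{ranking-by-marginal-values} and \emph{ranking-by-values} we prove that their rule, unchanged, has distortion at most
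\[
\frac{4(1+\log m)\sqrt m}{1-c}
\]
(Theorem~\ref{thm:ranking}). This covers their Theorems~1 and~2. We retain the count of harmonic scores from \citet{BNPS21}, and simplify the treatment of submodularity. We pass to an additive function at the outset, so linearity of expectation replaces the sampling lemma of \citet{FMV11}, on which all three original proofs rely. One observation about positions in a ranking then handles both formats.

\subsection{Additional Related Work}

The closest works are \citet{YT24} and \citet{BNPS21}, and the rules below come from them. Harmonic scores, and mixing with a uniformly random alternative, go back to \citet{BCH15}. The cost groups, the shortlists, and a random geometric threshold reaching down to $1/m^2$ are due to \citet{BNPS21}. Polling only one group, ranking by marginal values, and solving a knapsack problem on approval counts are due to \citet{YT24}. The bounds in our Lemma~\ref{lem:additive} are standard and are also used in parts of their analysis. Our Lemma~\ref{lem:dyadic} is a dyadic form of the familiar identity $x=\int_0^1\mathbf 1[x\ge\alpha]\,d\alpha$ for $x\in[0,1]$.

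For additive utilities, \citet{BDG18} obtain truthful ordinal mechanisms with distortion $O(\sqrt m\log m)$, and they study thresholds drawn independently for each voter. \citet{LV24} for matching, and \citet{LNV26} for committees of a fixed size, let each voter answer several thresholds at once. The latter paper also uses geometric thresholds and covers the small utilities by a uniformly random outcome. In our setting all voters answer one common threshold and the alternatives have different costs.

\section{Preliminaries: Submodular Function and Curvature}

For $f:2^A\to\mathbb R_{\ge0}$, write $f(a\mid S)=f(S\cup\{a\})-f(S)$. The function is \emph{monotone} if these marginal values are nonnegative. It is \emph{submodular} if $f(a\mid S)\ge f(a\mid T)$ whenever $S\subseteq T$ and $a\notin T$. It has \emph{curvature at most $c$} if
\begin{equation}\label{eq:curv}
f(a\mid S)\ge(1-c)f(\{a\})\qquad\text{for all }S\subseteq A\text{ and }a\notin S.
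\end{equation}
This is the hypothesis that \citet{YT24} word as curvature ``at least'' $c$. Additive functions satisfy it with $c=0$. Logarithms are to base two.

\section{The Model}

There are $n$ voters and a set $A$ of $m$ alternatives, where $m\ge2$ is a power of two. Alternative $a$ costs $c_a\in[0,1]$, and a set is \emph{feasible} if its total cost is at most $1$. Voter $i$ has a private monotone submodular utility $f_i:2^A\to\mathbb R_{\ge0}$ with $f_i(A)=1$ and curvature at most $c<1$. The social welfare of $S$ is $\sw(S)=\sum_i f_i(S)$. All ties below are broken in an arbitrary fixed way.

\subsection{Group based Ranking-by-Marginal-Values}

For $t=0,\dots,\log m$, put $k_t=m/2^t$. The alternatives are split into $L=1+\log m$ groups:
\[
G_0=\{a: c_a\le 1/k_0\},\qquad
G_t=\{a: 1/(2k_t)<c_a\le 1/k_t\}\quad(t\ge1).
\]
Thus any $k_t$ members of $G_t$ form a feasible set. One group is drawn uniformly at random, and each voter lists it greedily: her next entry is an unlisted member of the group with the largest marginal value relative to her earlier entries.

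\subsection{Group based Ranking-by-Values}

A group is drawn in the same way, and voter $i$ lists its members in nonincreasing order of $f_i(\{a\})$.

In either format, $\rho_i(a)$ denotes the position of $a$ in voter $i$'s ranking of the group containing $a$. It is defined whether or not that group is drawn.

\subsection{Threshold Approval Votes}

A threshold $\alpha$, possibly random, is announced to all voters. Voter $i$ approves exactly those $a$ with $f_i(\{a\})\ge\alpha$.

\subsection{Problem Formulation}

Let $S^*$ be a feasible set of maximum welfare. By monotonicity we may take it to be nonempty. The \emph{distortion} of a procedure with output $R$ is the supremum of $\sw(S^*)/\mathbb E[\sw(R)]$ over all costs and utilities allowed above. As in the theorems of \citet{YT24}, the expectation covers both the random group or threshold and the random choices of the aggregation rule.

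\section{Distortion Analysis}

Both aggregation rules toss a fair coin between a Rule~A, which depends on the format, and the following rule.
\begin{itemize}
\item Rule B: Fund one uniformly random alternative of $A$.
\end{itemize}
Let $W_A$ and $W_B$ be the expected welfare of the two rules, so that the procedure earns $(W_A+W_B)/2$. Define the additive function
\[
v(a)=\sum_i f_i(\{a\}),\qquad v(S)=\sum_{a\in S}v(a).
\]

\begin{lemma}\label{lem:additive}
We have $\sw(S)\ge(1-c)v(S)$ for every $S$, and $\sw(S)\le v(S)$ for every nonempty $S$. Moreover, $W_B\ge n/m$.
\end{lemma}

\begin{proof}
Build $S$ one alternative at a time. Adding $a$ raises $f_i$ by at least $(1-c)f_i(\{a\})$, by \eqref{eq:curv}. It raises $f_i$ by at most $f_i(\{a\})$, by submodularity and $f_i(\emptyset)\ge0$. Start from $\emptyset$ for the lower bound and from a singleton for the upper bound, and sum over the voters. Finally, $W_B=v(A)/m\ge\sw(A)/m=n/m$.
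\end{proof}

\subsection{Group based Ranking-by-Marginal-Values and Ranking-by-Values}

The \emph{harmonic score} of $a$ is $\score(a)=\sum_i1/\rho_i(a)$. The \emph{shortlist} of $G_t$ consists of its $\lfloor k_t\sqrt m\rfloor$ highest-scoring members, or of the whole group if it has fewer.
\begin{itemize}
\item Rule A: If $G_t$ was drawn, fund a uniformly random set of $k_t$ members of its shortlist, or the whole shortlist if it has fewer.
\end{itemize}
This is the rule of \citet{YT24}, with the rounding made explicit. We need only one fact about the ballots.

\begin{lemma}\label{lem:rank}
In both ranking formats, $(1-c)v(a)\le\score(a)$ for every $a\in A$.
\end{lemma}

\begin{proof}
Fix a voter $i$. Let $b$ be one of her first $\rho_i(a)$ entries in the group of $a$, and let $P$ be the set of entries before $b$. Then $a\notin P$, and
\begin{align*}
f_i(b\mid P)&\ge f_i(a\mid P)\ge(1-c)f_i(\{a\})&&\text{if she ranks by marginal values,}\\
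f_i(b\mid P)&\ge(1-c)f_i(\{b\})\ge(1-c)f_i(\{a\})&&\text{if she ranks by values.}
\end{align*}
These $\rho_i(a)$ successive gains add up to at most $f_i(A)=1$. Hence $(1-c)f_i(\{a\})\le1/\rho_i(a)$. Now sum over $i$.
\end{proof}

\begin{theorem}\label{thm:ranking}
In the model of Section~3, under either ranking format, the fair mixture of Rules~A and~B has expected welfare at least
\[
\frac{(1-c)\,\sw(S^*)}{4(1+\log m)\sqrt m}.
\]
\end{theorem}

\begin{proof}
Let $p_a$ be the probability that Rule~A funds $a$, including the draw of the group. We claim that every alternative $a$ satisfies
\begin{equation}\label{eq:item}
(1-c)v(a)\le L\sqrt m\,\Bigl((1-c)\,p_a\,v(a)+2c_a\,\frac nm\Bigr).
\end{equation}
If $a$ is shortlisted, then $p_a\ge1/(L\sqrt m)$, so the first term suffices.

Suppose $a\in G_t$ is not shortlisted. All of $G_0$ is shortlisted, so $t\ge1$ and $1/k_t<2c_a$. The shortlist together with $a$ has more than $k_t\sqrt m$ members, each scoring at least $\score(a)$. The scores in $G_t$ total at most $n(1+\frac12+\dots+\frac1m)\le nL$. Hence $\score(a)\le nL/(k_t\sqrt m)\le 2c_anL/\sqrt m$, and by Lemma~\ref{lem:rank} the second term suffices.

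Sum \eqref{eq:item} over $S^*$, whose cost is at most $1$. Lemma~\ref{lem:additive} gives $\sw(S^*)\le v(S^*)$, $n/m\le W_B$ and, by linearity of expectation, $(1-c)\sum_{a\in A}p_av(a)\le W_A$. Therefore
\[
(1-c)\,\sw(S^*)\le L\sqrt m\,(W_A+2W_B)\le4L\sqrt m\cdot\frac{W_A+W_B}{2}.\qedhere
\]
\end{proof}

\subsection{Threshold Approval Votes}

Let $\mathcal T=\{1/2,\,1/4,\,\dots,\,1/m^2\}$, a set of $2\log m$ thresholds. Write $w_\alpha(S)$ for the total number of approvals that the members of $S$ receive at threshold $\alpha$. Fix $\epsilon\in[0,1)$.
\begin{itemize}
\item Rule A: Announce a uniformly random $\alpha\in\mathcal T$. Fund a feasible set $V_\alpha$ for which $w_\alpha(V_\alpha)$ is at least $1-\epsilon$ times the maximum of $w_\alpha$ over feasible sets.
\end{itemize}
This is the rule of \citet{YT24}, except that their thresholds stop at $1/m$.

\begin{lemma}\label{lem:dyadic}
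Every $x\in[0,1]$ satisfies $x\le 1/m^2+\sum_{\alpha\in\mathcal T}\alpha\,\mathbf 1[x\ge\alpha]$.
\end{lemma}

\begin{proof}
This is clear if $x<1/m^2$. Otherwise let $\beta$ be the largest threshold with $\beta\le x$. The right side is $1/m^2+(1/m^2+2/m^2+\dots+\beta)=2\beta\ge x$.
\end{proof}

\begin{theorem}\label{thm:threshold}
In the model of Section~3, with thresholds drawn from $\mathcal T$, the fair mixture of Rules~A and~B has expected welfare at least
\[
\frac{(1-\epsilon)(1-c)\,\sw(S^*)}{4\log m}.
\]
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:dyadic} over the at most $nm$ numbers $f_i(\{a\})$ with $a\in S^*$. With Lemma~\ref{lem:additive}, this gives
\[
\sw(S^*)\le v(S^*)\le\frac nm+\sum_{\alpha\in\mathcal T}\alpha\,w_\alpha(S^*).
\]
The set $S^*$ is feasible, and each approval at threshold $\alpha$ contributes at least $\alpha$ to $v$. So
\[
(1-\epsilon)\,\alpha\,w_\alpha(S^*)\le\alpha\,w_\alpha(V_\alpha)\le v(V_\alpha)\le\frac{\sw(V_\alpha)}{1-c}.
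\]
Combining the two displays and using $n/m\le W_B$, we obtain
\begin{equation}\label{eq:final}
(1-\epsilon)(1-c)\,\sw(S^*)\le W_B+\sum_{\alpha\in\mathcal T}\sw(V_\alpha)=W_B+(2\log m)\,W_A.
\end{equation}
The right side is at most $4\log m\cdot(W_A+W_B)/2$.
\end{proof}

\paragraph{Remark.} By \eqref{eq:final}, running Rule~B with probability $1/(1+2\log m)$ improves $4\log m$ to $1+2\log m$. Also, each alternative has between $0$ and $n$ approvals, so the usual dynamic program for knapsack finds an exact maximizer of $w_\alpha$ with $O(nm^2)$ arithmetic operations. One may therefore take $\epsilon=0$.

\medskip
It remains to explain why the thresholds were changed. This is not needed for either theorem. Inequality~(24) of \citet{YT24} bounds by $n$ the number of pairs $(i,a)$ with $a\in S^*$ and $f_i(\{a\})\le1/m$. That number can be $n|S^*|$, and no other analysis can rescue their thresholds.

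\begin{proposition}\label{prop:lower}
Let $m\ge4$ be a power of four. Any procedure based on a single threshold approval vote whose threshold is always at least $1/m$ has distortion at least $\sqrt m/4$, even with one voter whose utility is additive.
\end{proposition}

\begin{proof}
Put $k=\sqrt m$. Half of the alternatives are expensive, with cost $1$, and half are cheap, with cost $1/k$. Let $H$ be a uniformly random set of $k$ cheap alternatives. The voter values each member of $H$ at $1/(2m)$ and the other cheap alternatives at $0$. Her remaining utility is divided equally among the expensive alternatives, so each is worth less than $2/m$.

No cheap alternative is ever approved, so the ballot and the output are independent of $H$. A feasible output is either one expensive alternative or at most $k$ cheap ones. In the second case its expected value over $H$ is at most
\[
k\cdot\frac{k}{m/2}\cdot\frac1{2m}=\frac1m.
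\]
Thus for some $H$ the procedure has expected welfare at most $2/m$. But $H$ is feasible and has welfare $k/(2m)$, so the ratio is at least $k/4$.
\end{proof}

For example, take $m=2^{20}$, $c=0$ and $\epsilon\le1/2$. Theorem~3 of \citet{YT24} then promises distortion at most $160$, whereas the distortion of their rule is at least $256$.

\section{Conclusion}

For normalized monotone submodular utilities of curvature at most $c<1$, the two ranking bounds of \citet{YT24} follow by summing inequality~\eqref{eq:item}. Their threshold bound follows by summing Lemma~\ref{lem:dyadic}, once the thresholds are extended to $1/m^2$. Submodularity was used only to obtain $\sw(S)\le v(S)$, so both theorems also hold for normalized nonnegative subadditive utilities that satisfy \eqref{eq:curv}.

For additive utilities, the corrected rule confirms the $O(\log m)$ upper bound for threshold approval votes. Our argument does not close the gap to the $\Omega(\log m/\log\log m)$ lower bound of \citet{BNPS21}.

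\end{document}
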